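# DCOPs and Bandits Revisited: A Simple Proof of the Regret Bound for HEIST

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agents that share unknown, noisy utility functions have to learn them while acting on them. Stranders et al. introduced HEIST for this task and stated a logarithmic regret bound. The bound is delicate, because the index of a joint action adds up sample means with different, adaptively chosen sample sizes. Analyses of related indices deal with this by multi-dimensional peeling or by mixture martingales. We replace these tools with one linear inequality, and obtain a short proof that uses only Hoeffding's lemma and Ville's inequality. The published statement needs two corrections, one to its leading coefficient and one to its pruning test, and we give a counterexample for each. We prove the corrected bound for every acyclic factor graph and every horizon, with a slightly smaller additive constant.

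**Categories and Subject Descriptors:** I.2.11 [Distributed Artificial Intelligence]: Multiagent Systems

**General Terms:** Algorithms, Theory

**Keywords:** Coordination, Multi-Armed Bandits, Regret

## 1. INTRODUCTION

A team of sensors or vehicles often discovers the value of its joint actions only by trying them. Stranders, Tran-Thanh, Delle Fave, Rogers and Jennings [15] model this as a MAB–DCOP, a distributed constraint optimisation problem whose $m$ local utility functions are multi-armed bandits. Their algorithm, HEIST, is designed to play the joint action with the largest upper confidence bound (UCB). Their main guarantee [15, Theorem 3] is that, on an acyclic factor graph, the regret after $T$ steps is at most

$$\sum_X\frac{8u\ln T}{d(X)}+\Big(1+\frac{\pi^2}{3}\Big)\sum_X d(X).\tag{1}$$

Here $u$ is the range of a local reward, $X$ runs over the suboptimal joint actions, and $d(X)$ is the gap of $X$.

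The proof sketched in [15] follows the analysis of UCB by Auer et al. [3], which fixes a sample size, applies a tail bound, and takes a union over sample sizes. However, a joint action has $m$ sample sizes. A union over all of them turns the tail bound $t^{-4}$ into $t^{m-4}$, which is not summable for $m\ge3$. Jin et al. [10] discuss the same obstacle for Thompson sampling.

Later work on related indices overcomes it with heavier tools. Combes et al. [5] rely on an inequality of Magureanu et al. [13], which is proved by peeling in every coordinate and by stochastic ordering. Degenne and Perchet [6] combine such peeling with a self-normalised Gaussian mixture. Kaufmann and Koolen [11] obtain confidence intervals for sums of means from hierarchical mixtures. All of these add a term of order $m\ln\ln t$ to the exploration rate. Bargiacchi et al. [4] study another exploration rate on coordination graphs. We know of no complete earlier proof of a bound of the form (1) for the index of HEIST.

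Our approach is to bound the estimation error by a *linear* function of the inverse sample sizes, rather than by the square root of their sum. Linear bounds add, so we can bound each local error on its own, for all sample sizes at once. The square root is then dealt with in one dimension. Specifically, we contribute the following:

- We give a short, complete proof of (1) with $u$ replaced by $mu^2$ and $1+\pi^2/3$ lowered to $4$. This implies (1) as printed whenever $mu\le1$, that is, when the global utility is normalised to unit range.
- We show that (1) as printed can fail whenever $mu>4$. The best general asymptotic coefficient is $2mu^2$, and the same proof yields it.
- We show that the pruning test of [15] can discard the maximiser of the index. We repair it by changing one constant.

The ingredients have precedents. The one-dimensional line-crossing bound is classical (see [8]), as is covering a curved boundary by a geometric family of lines (see [9]). Stochastic comparison across arms appears in [13]. Splitting the regret at the index, and paying once for all underestimation of the best action, are ideas found in [14] and [2]. Pruning with bounds on the remaining bonus is used in [4].

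Section 2 states the tools and Section 3 the model. Section 4 gives the results, Section 5 compares them with earlier ones, and Section 6 concludes. The proofs are in the Appendix.

## 2. PRELIMINARIES

### 2.1 Two Classical Inequalities

*Hoeffding's lemma* [7]. If $\xi$ has mean zero and lies in an interval of length $\ell$, then $\mathbb E e^{\lambda\xi}\le e^{\lambda^2\ell^2/8}$ for all real $\lambda$.

*Ville's inequality* [16]. If $(M_k)$ is a nonnegative supermartingale with $M_0=1$, then $\mathbb P(\sup_kM_k\ge b)\le1/b$ for all $b>0$.

### 2.2 Stochastic Order

Write $A\preceq B$ if $\mathbb P(A>h)\le\mathbb P(B>h)$ for all $h$. By quantile coupling, this order is preserved by nondecreasing maps and by sums of independent variables, and it implies $\mathbb EA\le\mathbb EB$.

We let $\Gamma$ denote a sum of $r$ independent exponential variables of mean one, where $r$ is defined in Section 3. Thus $\mathbb E\Gamma=r$, and $\mathbb Ee^{\theta\Gamma}=(1-\theta)^{-r}$ for $\theta<1$. We write $h_+=\max(h,0)$.

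## 3. MAB–DCOPS

A MAB–DCOP has finitely many variables $x_i$ with finite domains, and functions $U_1,\dots,U_m$. Function $U_j$ depends on a set $\mathbf x_j$ of variables, called its scope. The *factor graph* joins each function to the variables in its scope.

Each assignment to $\mathbf x_j$ is an *arm* of $U_j$. An arm has a fixed reward distribution with mean $\mu(\mathbf x_j)$, supported in an interval of length $u$. Playing a joint assignment $X$ pulls one arm of every function. All rewards are independent, as the use of McDiarmid's inequality in [15] also requires. We regard the reward sequence of each arm as drawn in advance.

Let $K\ge2$ be the number of joint assignments, and let $\mu(X)=\sum_j\mu(\mathbf x_j)$. We assume that $\mu$ has a unique maximiser $X^*$, since otherwise (1) is infinite. Put $d(X)=\mu(X^*)-\mu(X)$. If $X(t)$ is played at step $t$, the regret is

$$R(T)=\mathbb E\sum_{t=1}^Td(X(t)).$$

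Sums over $X$ always exclude $X^*$.

Functions with the same scope are always pulled together. Ignoring variables that have only one value, we call the set of all functions with a given nonempty scope a *group*. The number of groups is $r$.

## 4. THE HEIST ALGORITHM

Let $t_0$ be the largest number of arms of any function. Uniqueness of $X^*$ gives $t_0\ge2$. HEIST spends its first $t_0$ steps collecting one sample from each arm. These steps use distinct joint assignments, since the largest function pulls each of its arms once. At every later step it plays

$$X(t)\in\arg\max_X I_t(X),\qquad I_t(X)=\sum_{j=1}^m\hat\mu(\mathbf x_j,t)+\sqrt{2\ln t\sum_{j=1}^m\frac{u^2}{n(\mathbf x_j,t)}},\tag{2}$$

where $\hat\mu$ and $n$ are the sample mean and sample count of an arm before step $t$. This is Equation 9 of [15].

The maximiser is found by message passing in the style of [1]. Put $c=2u^2\ln t$ and give each arm the pair $(\hat\mu,c/n)$. Pairs add coordinatewise, and the *score* of $(\alpha,\beta)$ is $\alpha+\sqrt\beta$. A message to or from $x_i$ holds a set of pairs for each value of $x_i$.

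- A variable sends each neighbour the sum of the sets received from its other neighbours.
- A function adds its own pair to the sets from its other variables, takes the union over their values, and prunes.

Pruning discards $(\alpha,\beta)$ if the same set contains a pair $(\alpha',\beta')$ with

$$\alpha'+\sqrt{\beta'+y}>\alpha+\sqrt{\beta+y}\quad\text{for both }y=0\text{ and }y=(m-1)c.\tag{3}$$

The test printed in [15] is equivalent to (3) with $c$ in place of $(m-1)c$. Example 2 shows that it is unsound, so we use (3). Let $Z_i(v)$ be the sum of all sets received by $x_i$ for the value $v$.

**THEOREM 1 (MESSAGE PASSING).** *Let the factor graph be a tree, and pass messages for as many iterations as its diameter. Then the largest score in $Z_i(v)$ equals $\max\{I_t(X):x_i=v\}$.*

Hence the agents implement (2) by choosing values of largest score, with ties resolved consistently as in [15]. The regret analysis uses only (2), and allows any tie-breaking.

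**THEOREM 2 (MAIN RESULT).** *On any acyclic factor graph, rule (2) satisfies, for every $T\ge1$,*

$$R(T)\le\sum_X\frac{8mu^2\ln T}{d(X)}+4\sum_Xd(X).$$

A different choice of one parameter in the proof gives the asymptotic coefficient.

**THEOREM 3 (ASYMPTOTIC FORM).** *On any factor graph, rule (2) satisfies*

$$\limsup_{T\to\infty}\frac{R(T)}{\ln T}\le\sum_X\frac{2mu^2}{d(X)}.$$

Ordinary bandits are the case $m=1$. The lower bound of Lai and Robbins [12] therefore shows that the order $\ln T$ is optimal, which is the sense of asymptotic optimality used in [15].

## 5. EVALUATION

We first show what goes wrong with the printed statements.

**EXAMPLE 1 (THE COEFFICIENT).** Take one binary variable and $m$ unary functions. Each pays exactly $\delta/m$ at value $0$ and nothing at value $1$, where $0<\delta\le mu$. Nothing is ever pruned, so both pruning tests give the same run.

By Theorem 2, value $1$ is played $O(\ln T)$ times. At the last step $t\le T$ that plays $0$, both $t$ and $n(0,t)$ are therefore $T-O(\ln T)$. At that step, (2) gives $\sqrt{2mu^2\ln t/n(1,t)}\le\delta+o(1)$. Hence

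$$R(T)\ge\delta\,n(1,t)\ge(2-o(1))\,\frac{mu^2\ln T}{\delta}.$$

So (1) fails when $mu>4$, for instance when $m=5$ and $u=1$. The example also attains the bound of Theorem 3.

**EXAMPLE 2 (THE PRUNING TEST).** Take binary variables $x_0,\dots,x_3$, functions $U_j(x_0,x_j)$ for $j=1,2,3$, and $u=1$. Rewards are deterministic, with $U_1(0,0)=1/3$, $U_2(0,0)=U_3(0,0)=1/100$, and all other entries zero.

Step 5 plays $(0,0,0,0)$. At step 6 we have $c=2\ln6$, and $\sqrt{c+y}-\sqrt{c/2+y}>0.35$ for all $y\in[0,c]$. For $x_0=0$, the printed test thus keeps only the pair $(0,c)$ from each function, and reports the maximum $\sqrt{3c}<3.28$. But $(0,0,1,1)$ has index $1/3+\sqrt{5c/2}>3.32$. This contradicts [15, Theorem 2], on which the regret argument there rests.

The status of (1) for rule (2) is thus as follows. It holds for all $T$ if $mu\le1$, holds for all large $T$ if $mu<4$, and can fail if $mu>4$. We make no regret claim for runs in which the printed test departs from (2).

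We next compare methods. The analyses in [5, 6] partition the vectors of sample counts into an $m$-dimensional grid. They prove a multivariate inequality on each cell, and then count suboptimal plays through a nested family of events. Our proof applies Ville's inequality once per group (Lemma 1). That one lemma controls both underestimation (Lemma 2) and overestimation (Lemma 3), with no grid of count vectors and no mixture. The bounds in [5, 6] do have an advantage that we do not claim: they scale with the number of arms, whereas (1) sums over joint actions.

## 6. CONCLUSIONS AND FUTURE WORK

A linear bound on the estimation error suffices to prove the corrected regret guarantee for HEIST at every horizon. In the regret proof, acyclicity serves only to give $r+1\le3\ln K$. Theorem 2 therefore holds for rule (2) on every factor graph that satisfies this inequality. It would be useful to know whether an equally short argument gives bounds that sum over arms.

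## Appendix – Proofs

**PROOF OF THEOREM 1.** Root the tree at $x_i$. After the stated number of iterations, the messages towards the root have stabilised. By induction from the leaves, every pair in such a message comes from an assignment of the subtree behind it. So no score in $Z_i(v)$ exceeds the claimed maximum.

Let $X$ attain that maximum. We show, again by induction from the leaves, that the pair of $X$ on each subtree survives pruning. Suppose that it is discarded in favour of $(\alpha',\beta')$. The difference between the two sides of (3) is monotone in $y$, so the inequality holds on all of $[0,(m-1)c]$. The functions outside the subtree contribute a second coordinate in this interval. Substituting the assignment behind $(\alpha',\beta')$ into $X$ therefore keeps $x_i=v$ and strictly increases the index, a contradiction. □

**PROOF OF THEOREM 2.** Dividing all rewards by $u\sqrt m$ changes no decision and scales both sides of the bound equally, so assume $mu^2=1$. A function with a single arm adds the same sample mean to every index, so we may replace that sample mean by its expectation.

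The first $t_0$ steps cost at most $\sum_Xd(X)$. We may thus assume $T>t_0$, so that $L=\ln T>1$. From now on, $t$ ranges over $t_0<t\le T$, and in particular $t\ge3$. Write

$$I_t(X)=\mu(X)+Y_t(X)+\sqrt{2V_t(X)\ln t},\qquad V_t(X)=\frac1m\sum_j\frac1{n(\mathbf x_j,t)}\le1,$$

where $Y_t(X)$ is the total error of the sample means.

**LEMMA 1 (LINEAR BOUND).** *Fix $X$, a sign $\pm$, and $a>0$. There is a random variable $G\preceq\Gamma$ such that, for all $t$,*

$$\pm Y_t(X)\le aV_t(X)+\frac G{8a}.$$

*Proof.* Consider a group of $wm$ functions, and the arms that $X$ selects in it. Let $S_k$ be $\pm$ the sum of the first $k$ centred rewards of all these arms, and put

$$H=\sup_{k\ge1}\frac{8a\,(S_k-aw)_+}{k}.$$

Given $h>0$, let $\lambda=h/(aw)$. By Hoeffding's lemma, $\exp(\lambda S_k-\lambda^2wk/8)$ is a supermartingale. It exceeds $e^h$ exactly when $8a(S_k-aw)/k>h$. Ville's inequality therefore gives $\mathbb P(H>h)\le e^{-h}$.

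When these arms have count $k$, the group contributes $w/k$ to $V_t(X)$, and contributes $S_k/k\le aw/k+H/(8a)$ to $\pm Y_t(X)$. Let $G$ be the sum of the $r$ independent variables $H$. □

**LEMMA 2 (UNDERESTIMATION).** *Let $D_t=(\mu(X^*)-I_t(X^*))_+$. Then $\Delta:=\sum_t\mathbb ED_t\le e^{r/3}-1$.*

*Proof.* Fix $t$, and put $s=\sqrt{2\ln t}>4/3$ and $V=V_t(X^*)$. For each $i\ge1$, apply Lemma 1 to $-Y_t(X^*)$ with $a_i=2^is/3$, obtaining $G_i$.

As $0<V\le1$, some $i$ has $h:=a_i\sqrt V/s\in[1/3,2/3]$, and then $h(1-h)\ge2/9$. For this $i$,

$$\mu(X^*)-I_t(X^*)\le\frac{G_i}{8a_i}+a_iV-s\sqrt V=\frac{G_i}{8a_i}-\frac{s^2h(1-h)}{a_i}\le\frac4{9a_i}\Big(\frac{9G_i}{32}-\ln t\Big).$$

Hence $D_t$ is at most the sum, over all $i$, of the positive parts of the right-hand side. Since $\sum_i4/(9a_i)=4/(3s)<1$, we obtain $\mathbb ED_t\le\mathbb E(9\Gamma/32-\ln t)_+$.

For $b\ge0$ we have $\sum_{t\ge2}(b-\ln t)_+\le\int_1^{e^b}(b-\ln t)\,dt\le e^b-1$. Therefore

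$$\Delta\le\mathbb Ee^{9\Gamma/32}-1=(32/23)^r-1,$$

and $(32/23)^3<2.7<e$. □

**LEMMA 3 (OVERESTIMATION).** *Let $W=(\sqrt{2L}+\sqrt{\Gamma/2})^2$ and $Q=\mathbb EW\le4L+r$. For every $X$ and $y>0$, the expected number of steps $t$ with $X(t)=X$ and $I_t(X)>\mu(X)+y$ is at most $Q/y^2$.*

*Proof.* Let $A_k$ be the event that $X$ is played a $k$th time in $(t_0,T]$, and that $I_t(X)>\mu(X)+y$ at that step. All arms of $X$ then have count at least $k$. So $V_t(X)\le1/k$ and $Y_t(X)>h:=y-\sqrt{2L/k}$.

If $h>0$, Lemma 1 with $a=kh/2$ gives $h<h/2+G/(4kh)$ on $A_k$, that is, $G>2kh^2$. Thus

$$\mathbb P(A_k)\le\mathbb P\big(\sqrt{\Gamma/(2k)}>h\big)=\mathbb P(W>ky^2).$$

This also holds if $h\le0$, when the right-hand side is one. Summing over $k\ge1$ gives at most $\mathbb EW/y^2$. □

*Combining the lemmas.* Write $d=d(X)$, and let $p=p(X)$ be the expected number of plays of $X$ in $(t_0,T]$. It remains to show that $R':=\sum_Xdp$ is at most $\sum_X(8L/d+3d)$.

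If $X(t)=X$, then (2) gives $I_t(X)-\mu(X)\ge d-D_t$. So, for $0<z\le d$,

$$d-z\le D_t+\int_z^d\mathbf 1\{I_t(X)>\mu(X)+y\}\,dy.$$

Sum this over the suboptimal steps, take expectations, and apply Lemma 3. For any positive numbers $z=z(X)$, we get

$$\sum_X(d-z)\,p\le\Delta+Q\sum_X\Big(\frac1z-\frac1d\Big)_+,\tag{4}$$

since terms with $z>d$ are nonpositive on the left.

*Using acyclicity.* Suppose $N$ variables have at least two values, so that $K\ge2^N$. Suppose $f$ functions involve two or more of them. These variables and functions span a forest with $N+f$ vertices and at least $2f$ edges, so $f\le N-1$. There are at most $N$ unary groups, so $r\le2N-1\le3\ln K-1$. With $\kappa=K-1$, the number of suboptimal assignments, it follows that

$$\Delta\le e^{-1/3}K-1\le\tfrac34\kappa,\qquad Q\le7L+3\ln(K/T)-1.$$

*Case $T\ge2K$.* Here $Q\le7L-3$. Taking $z=7d/8$ in (4), and using $d+1/d\ge2$, gives

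$$R'\le6\kappa+\frac87(7L-3)\sum_X\frac1d\le\sum_X\Big(\frac{8L}d+6-\frac3d\Big)\le\sum_X\Big(\frac{8L}d+3d\Big).$$

*Case $T<2K$.* Put $P=T-2$, so that $\sum_Xp\le P\le2\kappa$. Since $3\ln b-1\le b$ for all $b>0$, we have $Q\le7L+K/T$. Hence $QP\le14L\kappa+K\le16L\kappa$. Taking the constant $z=4\kappa\sqrt L/P$ in (4) gives

$$R'\le\Delta+zP+\frac{Q\kappa}z\le9\kappa\sqrt L\le\sum_X\Big(\frac{8L}d+3d\Big),$$

because each summand is at least $2\sqrt{24L}>9\sqrt L$. □

**PROOF OF THEOREM 3.** Normalise as above. Inequality (4) did not use acyclicity. With $z=(1-\varepsilon)d$ and $0<\varepsilon<1$, it reads

$$R'\le\frac\Delta\varepsilon+\frac Q{1-\varepsilon}\sum_X\frac1d.$$

As $T\to\infty$, the term $\Delta$ stays bounded and $Q/L\to2$. Divide by $L$, let $T\to\infty$, and then let $\varepsilon\to0$. □
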